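\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}

\title{A Short Proof of Long-Time Convergence for the\\
Regularized Radon--Wasserstein Gradient Flow}
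\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Regularized Radon--Wasserstein (RRW) flow of Hess-Childs, Slep\v{c}ev, and Xu decreases the Kullback--Leibler (KL) divergence to a target density using only smoothed one-dimensional projections. Their long-time convergence theorem states that the flow converges weakly to the target whenever the initial divergence is finite. We give a short, self-contained proof. The main observation is that the gradient of any band-limited function is an admissible RRW velocity, so a single linear identity gives both the entropy dissipation and the stationarity of limit points. The proof needs no uniform-in-time moment bound and no continuity property of the dissipation. It therefore also applies to solutions with less regular kernels and with potentials whose gradient grows polynomially.
\end{abstract}

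\begin{quote}
\textbf{MSC 2020:} 35B40, 35Q62, 35Q84, 44A12
\end{quote}

\section{Introduction}

One way to sample a density $\pi\propto e^{-U}$ on $\R^d$ is to transport an initial distribution along a flow that decreases its KL divergence from $\pi$. For such a flow to be computable with particles, its velocities are usually restricted to a small class. One must then show that the class is still rich enough to carry the distribution all the way to $\pi$.

Hess-Childs, Slep\v{c}ev, and Xu~\cite{HSX} restrict the velocities to averages of smoothed one-dimensional motions. For a kernel $k$ on $\R$ and $\eps>0$, their RRW flow is
\begin{equation}\label{eq:RRW}
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad
v_t(x)=-\fint_{\Sph}\theta\,k*\left(\frac{k'*R^\theta\rho_t+k*R^\theta(\rho_t\,\theta\cdot\nabla U)}{k*R^\theta\rho_t+\eps}\right)(x\cdot\theta)\,d\theta,
\end{equation}
where $R^\theta$ is the pushforward under $x\mapsto x\cdot\theta$. They prove in \cite[Theorem~5.9]{HSX} that $\rho_t\to\pi$ weakly, provided that $\rho_0$ has finite KL divergence and $\hat k$ has no zeros.

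We give a simpler proof of this theorem. Rather than study the entropy dissipation as a nonlinear function of $\rho_t$, we follow the linear quantities
\[
\int_{\R^d}(\Delta\phi-\nabla U\cdot\nabla\phi)\,d\rho_t,\qquad \hat\phi\in C_c^\infty(\R^d).
\]
Division by $\hat k$ shows that $\nabla\phi$ is an admissible velocity, so the dissipation controls these quantities. Their integrands are continuous and vanish at infinity, so they vary slowly in time and pass to weak limits with no information about the tails of $\rho_t$. Every limit point thus solves the stationary Fokker--Planck equation, and one integration by parts identifies it as $\pi$.

\subsection{Outline}

Subsection~\ref{sec:related} compares the argument with earlier ones, and Subsection~\ref{sec:notation} fixes notation. In Section~\ref{sec:flow} we write the velocity in terms of a linear operator and prove two facts about that operator. Section~\ref{sec:convergence} contains the statement and proof of the convergence result, Theorem~\ref{thm:main}. Appendix~\ref{app:background} states the two textbook results that we quote: the method of characteristics and the Dunford--Pettis criterion. No result of~\cite{HSX} is used.

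\subsection{Related work}\label{sec:related}

The only earlier proof we know of is the one in~\cite{HSX}, which adapts an argument of Korba et al.~\cite{KSALG} for Stein Variational Gradient Descent (SVGD). It starts from Lipschitz estimates on the nonlinear velocity and an entropy identity. It then bounds second moments uniformly in time by the Donsker--Varadhan formula. Next it differentiates the numerator in~\eqref{eq:RRW} in time, using $k''$ and the Hessian of $U$, to show that its squared $L^2$ norm is Lipschitz and hence tends to zero. The moment bound and Fatou's lemma transfer this to limit points. Finally, a Fourier computation yields the stationary Fokker--Planck equation, for which uniqueness is quoted.

We keep from~\cite{HSX} the entropy identity along characteristics, the use of compactness, and the Fourier reduction to the stationary equation. The difference is that we apply the Fourier transform to the test function, before any limit is taken. This removes the uniform moment bound, the differentiation in time, and the passage to the limit in the dissipation. The velocity estimates reduce to the Cauchy--Schwarz inequality, and we prove the uniqueness statement directly.

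Several ingredients come from the literature on Stein's method. Liu and Wang~\cite{LW} expressed the derivative of the KL divergence through the Stein operator, and Lu, Lu, and Nolen~\cite{LLN} proved long-time convergence of mean-field SVGD. Lemma~\ref{lem:duality} says that the $L^2$ norm of the numerator in~\eqref{eq:RRW} is a version of the kernel Stein discrepancy~\cite{CSG,LLJ}. Gorham and Mackey~\cite{GM} showed, for distantly dissipative targets and translation-invariant kernels with nonvanishing Fourier transform, that this discrepancy controls convergence of tight sequences. Barp, Simon-Gabriel, Girolami, and Mackey~\cite{BSGM} explained the role of bounded test functions in such results. These results do not give Theorem~\ref{thm:main} directly, because RRW velocities are all gradients and so detect only the divergence of the flux $\nabla\rho+\rho\nabla U$.

Averaging over unit time intervals is a standard device in LaSalle-type arguments; see Carrillo, Gvalani, and Wu~\cite{CGW}. Uniqueness for the stationary equation (Lemma~\ref{lem:stationary}) is also known; see Bogachev, R\"ockner, and Stannat~\cite{BRS}. Our proof of it combines mollification of the equation, as in Bogachev and R\"ockner~\cite{BR}, with Moser's logarithmic estimate~\cite{Moser}.

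\subsection{Notation}\label{sec:notation}

\begin{itemize}\addtolength{\itemsep}{-4pt}
\item An absolutely continuous measure and its density share a symbol, and $X\#\nu$ is the pushforward of $\nu$ by $X$.
\item $\Fc(\mu):=\int\log(\mu/\pi)\,d\mu\in[0,\infty]$ is the KL divergence, with $\Fc(\mu)=\infty$ unless $\mu\ll\pi$.
\item $\fint_{\Sph}d\theta$ is the average over the sphere. We write $H:=L^2(\Sph\times\R)$, with inner product $\langle w,h\rangle:=\fint_{\Sph}\int_\R wh\,dp\,d\theta$ and norm $\|\cdot\|$. Convolution with $k$ acts in $p$.
\item $\hat f(\xi):=\int f(x)e^{-i\xi\cdot x}\,dx$. The set $\Bc$ of \emph{band-limited} functions consists of the real Schwartz functions $\phi$ on $\R^d$ with $\hat\phi\in C_c^\infty$. It is dense in the real Schwartz space, since $C_c^\infty$ is dense on the Fourier side.
\item $\Tc v:=\nabla\cdot v-\nabla U\cdot v$ is the Stein operator, and $\Lc\phi:=\Tc(\nabla\phi)=\Delta\phi-\nabla U\cdot\nabla\phi$.
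\end{itemize}

\section{The RRW flow and its admissible velocities}\label{sec:flow}

In this section we specify the class of solutions and study the velocities available to the flow. Throughout, $\eps>0$ is fixed, and $U$ and $k$ satisfy the following hypotheses.

\begin{assumption}\label{ass:U}
$U\in C^1(\R^d)$, $e^{-U}$ is integrable, and $|\nabla U|$ grows at most polynomially.
\end{assumption}

\begin{condition}\label{cond:k}
$k\in L^1(\R)\cap H^1(\R)$ is nonnegative and even, and $\hat k$ has no zeros.
\end{condition}

\subsection{The flow}

For $w\in H$ we define the \emph{admissible velocity}
\[
Kw(x):=\fint_{\Sph}\theta\,(k*w)(\theta,x\cdot\theta)\,d\theta .
\]
For a probability measure $\mu$ with $\nabla U\in L^1(\mu)$, the numerator and denominator in~\eqref{eq:RRW} are
\begin{align*}
h_\mu(\theta,p)&:=\int_{\R^d}\big(k'(p-x\cdot\theta)+k(p-x\cdot\theta)\,\theta\cdot\nabla U(x)\big)\,d\mu(x),\\
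m_\mu(\theta,p)&:=\int_{\R^d}k(p-x\cdot\theta)\,d\mu(x)+\eps .
\end{align*}
Minkowski's inequality and the inclusion $H^1(\R)\subset L^\infty(\R)$ give
\begin{equation}\label{eq:hm}
\|h_\mu\|\le\|k\|_{H^1}\Big(1+\int_{\R^d}|\nabla U|\,d\mu\Big),\qquad \eps\le m_\mu\le\|k\|_\infty+\eps<\infty .
\end{equation}
Along a curve $\rho_t$ we abbreviate $h_t:=h_{\rho_t}$ and $m_t:=m_{\rho_t}$, so that the velocity in~\eqref{eq:RRW} is
\[
v_t=-K(h_t/m_t).
\]

\begin{definition}\label{def:solution}
A \emph{solution} with initial condition $\nu$ is a weakly continuous curve $(\rho_t)_{t\ge0}$ of probability measures such that $\rho_0=\nu$, the function $t\mapsto\int|\nabla U|\,d\rho_t$ is bounded on bounded intervals, and~\eqref{eq:RRW} holds in the sense of distributions.
\end{definition}

\subsection{Admissible velocities}

The first lemma identifies $h_\mu$ by duality. We will apply it once to the velocity of the flow and once to the gradient of a test function.

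\begin{lemma}\label{lem:duality}
If $w\in H$, then $Kw$ is $C^1$, and both $|Kw|$ and $|\nabla Kw|$ are bounded by $\|k\|_{H^1}\|w\|$. For every probability measure $\mu$ with $\nabla U\in L^1(\mu)$,
\begin{equation}\label{eq:duality}
\int_{\R^d}\Tc(Kw)\,d\mu=-\langle w,h_\mu\rangle .
\end{equation}
\end{lemma}

\begin{proof}
The convolution of two $L^2$ functions is continuous and bounded by the product of their norms. Thus, for almost every $\theta$, the function $k*w(\theta,\cdot)$ and its derivative $k'*w(\theta,\cdot)$ are continuous and bounded by $\|k\|_{H^1}\|w(\theta,\cdot)\|_{L^2(\R)}$. Averaging in $\theta$ proves the first claim. Since $k$ is even and $k'$ is odd,
\[
\Tc(Kw)(x)=-\fint_{\Sph}\int_\R\big(k'(p-x\cdot\theta)+k(p-x\cdot\theta)\,\theta\cdot\nabla U(x)\big)\,w(\theta,p)\,dp\,d\theta .
\]
Integrating against $\mu$ and using Fubini's theorem gives~\eqref{eq:duality}.
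\end{proof}

The second lemma is the only place where the hypothesis on $\hat k$ enters.

\begin{lemma}\label{lem:gradients}
For every $\phi\in\Bc$ there is $w_\phi\in H$ such that $Kw_\phi=\nabla\phi$.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
\nabla\phi(x)=\fint_{\Sph}\theta\int_0^\infty A(\theta,r)\,e^{ir\,x\cdot\theta}\,dr\,d\theta,\qquad
A(\theta,r):=\frac{i\,|\Sph|}{(2\pi)^d}\,r^d\,\hat\phi(r\theta).
\]
Since $\hat k$ is continuous and has no zeros, $A(\theta,r)/\hat k(r)$ is bounded and has bounded support. By Plancherel's theorem, the function
\[
w_\phi(\theta,p):=\operatorname{Re}\int_0^\infty\frac{A(\theta,r)}{\hat k(r)}\,e^{irp}\,dr
\]
belongs to $H$. Convolution with $k$ multiplies $e^{irp}$ by $\hat k(r)$, so $Kw_\phi=\operatorname{Re}\nabla\phi=\nabla\phi$.
\end{proof}

\section{Long-time convergence}\label{sec:convergence}

We now state the convergence theorem.

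\begin{theorem}\label{thm:main}
Let $\eps>0$, and let Assumption~\ref{ass:U} and Condition~\ref{cond:k} hold. If $\rho$ is a solution of~\eqref{eq:RRW} whose initial condition satisfies $\Fc(\nu)<\infty$, then
\[
\lim_{t\to\infty}\int_{\R^d}f\,d\rho_t=\int_{\R^d}f\,d\pi
\]
for every bounded Borel function $f$. In particular, $\rho_t\to\pi$ weakly.
\end{theorem}

\begin{remark}
This contains \cite[Theorem~5.9]{HSX}. There $\nabla U$ is Lipschitz and $U\ge a|x|^2-c$ with $a>0$, which gives Assumption~\ref{ass:U}. The kernel is positive and even, lies in $W^{1,1}\cap C_b^2$, and has nonvanishing Fourier transform. Then $k$ and $k'$ are integrable and bounded, which gives Condition~\ref{cond:k}. The solution is continuous in the $2$-Wasserstein distance and $\nabla U$ grows at most linearly, so Definition~\ref{def:solution} is met.

Our hypotheses also allow the Laplace kernel and the Rosenbrock potentials, which appear in the algorithms and experiments of~\cite{HSX} but fall outside its theory. In those cases the theorem applies to any solution; we do not address existence.
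\end{remark}

The proof uses two more facts. The first is that $\pi$ is the only stationary probability density of the Fokker--Planck equation.

\begin{lemma}\label{lem:stationary}
If $\mu$ is a probability density and $\int\Lc\phi\,d\mu=0$ for all $\phi\in C_c^\infty(\R^d)$, then $\mu=\pi$.
\end{lemma}

\begin{proof}
The hypothesis says that $\nabla\mu+\mu\nabla U$ is divergence free in the sense of distributions. Let $\eta_\delta\ge0$ be a standard mollifier supported in the ball of radius $\delta$, and set
\[
\mu_\delta:=\eta_\delta*\mu,\qquad
g_\delta:=\log\Big(1+\frac{\mu_\delta}{\pi}\Big),\qquad
b_\delta:=\frac{\eta_\delta*(\mu\nabla U)-\mu_\delta\nabla U}{\pi+\mu_\delta}.
\]
Then $|b_\delta(x)|\le\sup_{|y-x|\le\delta}|\nabla U(y)-\nabla U(x)|$, so $b_\delta\to0$ locally uniformly as $\delta\to0$. The field
\[
\eta_\delta*(\nabla\mu+\mu\nabla U)=\pi e^{g_\delta}(\nabla g_\delta+b_\delta)
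\]
is smooth and divergence free. We integrate it against $\nabla(\chi^2e^{-g_\delta})$, where $\chi\in C_c^\infty(\R^d)$. With $G:=\chi(\nabla g_\delta+b_\delta)$, the result is
\[
0=\int_{\R^d}G\cdot(2\nabla\chi-\chi\nabla g_\delta)\,d\pi=\int_{\R^d}G\cdot(2\nabla\chi+\chi b_\delta-G)\,d\pi .
\]
By the Cauchy--Schwarz inequality $\|G\|_{L^2(\pi)}\le\|2\nabla\chi+\chi b_\delta\|_{L^2(\pi)}$, and therefore
\[
\limsup_{\delta\to0}\|\chi\nabla g_\delta\|_{L^2(\pi)}\le2\|\nabla\chi\|_\infty .
\]
We may take $\chi=1$ on any given ball with $\|\nabla\chi\|_\infty$ arbitrarily small, so $\nabla g_\delta\to0$ in $L^2_{loc}$. Also $g_\delta\to\log(1+\mu/\pi)$ in $L^1_{loc}$, because $\mu_\delta\to\mu$ in $L^1$ and $z\mapsto\log(1+z)$ is Lipschitz on $[0,\infty)$. Hence $\mu/\pi$ is constant, and the constant is $1$.
\end{proof}

The second fact is the entropy identity, which is \cite[Proposition~5.12]{HSX} in the setting of that paper.

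\begin{proposition}\label{prop:entropy}
Under the hypotheses of Theorem~\ref{thm:main}, $\rho_t=X_t\#\nu$, where $X_t$ is the flow of $v$, and
\begin{equation}\label{eq:entropy}
\Fc(\rho_t)+\int_0^t\langle h_s/m_s,h_s\rangle\,ds=\Fc(\nu)\qquad\text{for all }t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:hm} and Lemma~\ref{lem:duality}, $v$ is $C^1$ in $x$, and $v$ and $\nabla v$ are bounded on bounded time intervals. Theorem~\ref{thm:characteristics} thus gives $\rho_t=X_t\#\nu$, that is, $\rho_t(X_t)\det\nabla X_t=\nu$. Liouville's formula~\eqref{eq:liouville} and the chain rule for $U(X_t)$ turn this into
\[
\log\frac{\rho_t}{\pi}(X_t(x))=\log\frac{\nu}{\pi}(x)-\int_0^t(\Tc v_s)(X_s(x))\,ds\qquad\text{for $\nu$-almost every }x .
\]
Both terms on the right are $\nu$-integrable, since $\Fc(\nu)<\infty$ and $\int_0^t\!\int|\nabla U|\,d\rho_s\,ds<\infty$. We integrate against $\nu$ and note that $\int\Tc v_s\,d\rho_s=\langle h_s/m_s,h_s\rangle$, by~\eqref{eq:duality} with $w=-h_s/m_s$.
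\end{proof}

It remains to apply~\eqref{eq:duality} a second time, now with $w=w_\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\Fc\ge0$ and $m_s\le\|k\|_\infty+\eps$, identity~\eqref{eq:entropy} gives $\int_0^\infty\|h_s\|^2\,ds<\infty$. Hence
\[
E(t):=\int_t^{t+1}\|h_s\|\,ds\longrightarrow0\qquad\text{as }t\to\infty .
\]
By Lemma~\ref{lem:duality}, $|v_s|\le C\|h_s\|$ with $C:=\|k\|_{H^1}/\eps$. Thus $|X_s-X_t|\le CE(t)$ on $\R^d$ for all $s\in[t,t+1]$.

Fix $\phi\in\Bc$. The function $\Lc\phi$ is continuous and vanishes at infinity, so it is bounded and has a modulus of continuity $\omega$. For $s\in[t,t+1]$, Lemma~\ref{lem:gradients} and~\eqref{eq:duality} give
\[
\Big|\int_{\R^d}\Lc\phi\,d\rho_t\Big|
\le\int_{\R^d}|\Lc\phi(X_t)-\Lc\phi(X_s)|\,d\nu+\Big|\int_{\R^d}\Tc(Kw_\phi)\,d\rho_s\Big|
\le\omega(CE(t))+\|w_\phi\|\,\|h_s\| .
\]
Averaging over $s$, we obtain
\begin{equation}\label{eq:decay}
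\Big|\int_{\R^d}\Lc\phi\,d\rho_t\Big|\le\omega(CE(t))+\|w_\phi\|\,E(t)\longrightarrow0\qquad\text{as }t\to\infty .
\end{equation}

Now let $t_n\to\infty$. By~\eqref{eq:entropy}, $\Fc(\rho_{t_n})\le\Fc(\nu)$. Theorem~\ref{thm:DP} provides a subsequence and a probability density $\mu$ such that $\int f\,d\rho_{t_n}\to\int f\,d\mu$ for all bounded Borel $f$. As $\nabla U$ grows at most polynomially, the functional $\phi\mapsto\int\Lc\phi\,d\mu$ is continuous on the Schwartz space. It vanishes on the dense subset $\Bc$ by~\eqref{eq:decay}, so it vanishes identically, and Lemma~\ref{lem:stationary} gives $\mu=\pi$. Every sequence of times tending to infinity therefore has a subsequence along which the asserted limit holds, which proves the theorem.
\end{proof}

\appendix

\section{Classical background}\label{app:background}

For reference, we state the two standard results quoted above. The first is the method of characteristics for the linear continuity equation. See \cite[Chapter~2]{BP} for the flow and its differentiability, and \cite[Section~8.1]{AGS} for the representation of solutions.

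\begin{theorem}\label{thm:characteristics}
Let $v:[0,\infty)\times\R^d\to\R^d$ be Borel and $C^1$ in $x$, with $v$ and $\nabla v$ bounded on $[0,T]\times\R^d$ for every $T$. Then the equation $X_t(x)=x+\int_0^tv_s(X_s(x))\,ds$ defines $C^1$ diffeomorphisms $X_t$ of $\R^d$, and
\begin{equation}\label{eq:liouville}
\det\nabla X_t(x)=\exp\Big(\int_0^t(\nabla\cdot v_s)(X_s(x))\,ds\Big).
\end{equation}
Every weakly continuous curve of probability measures that solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ in the sense of distributions satisfies $\rho_t=X_t\#\rho_0$.
\end{theorem}

The second is the Dunford--Pettis theorem with de la Vall\'ee Poussin's criterion for uniform integrability \cite[Sections~4.5 and~4.7]{Bog}, applied to the functions $\mu_n/\pi$ in $L^1(\pi)$.

\begin{theorem}\label{thm:DP}
If $\mu_n$ are probability measures with $\sup_n\Fc(\mu_n)<\infty$, then there are a subsequence and a probability density $\mu$ such that $\int f\,d\mu_n\to\int f\,d\mu$ along the subsequence for every bounded Borel function $f$.
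\end{theorem}

\end{document}
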